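# The limits of conditional sampling by spectral discretization of max-stable random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every max-stable law is a limit of max-linear laws, whose conditional distributions can be sampled by the algorithm of Wang and Stoev. We ask whether these conditional distributions converge to the right limit. When the data are perturbed so as to follow the discrete model, we find the smallest limiting error over all discretizations. It is positive for every Smith or Brown–Resnick model with two or more observations, when the variogram separates all the sites involved. Along a sequence of Smith models of growing dimension, it tends to its largest possible value. For three or more observations satisfying a positive density condition, it vanishes only if the target is a max-linear function of the observations and an independent noise. When the data are left unchanged, all discretizations have the same limit, at almost every data vector that distinct storms can produce with positive density. For non-degenerate Brown–Resnick models with two or more observations, this limit is wrong almost everywhere.

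## 1. Introduction

### 1.1 Motivation

Suppose that a max-stable random field is observed at $n$ sites, with values $X=(X_1,\dots,X_n)$, and that we wish to predict its value $Y$ at another site. Wang and Stoev [16] solved this problem for the *max-linear model*
$$X_i=\bigvee_{l=1}^p a_{i,l}Z_l,\qquad Y=\bigvee_{l=1}^p b_lZ_l. \tag{1}$$
Here the coefficients are non-negative, and we take the $Z_l$ to be independent standard Fréchet variables. Their sampler is exact, and it is fast even for large $p$.

The laws (1) are dense among max-stable laws. This suggests a general method, which [16] illustrates on the Smith model: discretize the spectral measure finely, and then condition. No convergence theorem for this method is claimed there. We show that, for the standard spatial models, none is available for any choice of discretization.

Exact conditional laws for general max-stable fields were later found by Dombry and Eyi-Minko [5], and were turned into samplers by Dombry et al. [6] and Oesting and Schlather [11]. These samplers must draw a random partition of the sites, which is costly. The closest earlier observation that we know of is in [11, Section 9], which points out difficulties of the max-linear approach with data from non-regular moving maxima.

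It is classical that weak convergence need not preserve conditional laws (see e.g. Goggin [8]). For unrestricted distributions, a well chosen discretization repairs this (Backhoff et al. [1]). The question is thus whether *some* max-linear approximation works. To our knowledge, no lower bound valid for all of them has been given.

The obstruction is the property that makes the algorithm of [16] fast. In a max-linear model, the data reveal which observations were produced by the same storm. In a continuous model they usually do not.

We study two ways of supplying data to the discrete model. The first is to perturb the data slightly, so that they have the law of that model. We prove the following.

* The smallest limiting error over all discretizations equals the predictive value $\Delta\in[0,1]$ of knowing which observations share a storm (Theorem 1).
* If $n\ge3$ and $X$ satisfies a positive density condition, then $\Delta=0$ only when $Y$ is max-linear in $X$ and an independent Fréchet variable (Theorem 2). This is false for $n=2$ (Example 2).
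* We have $\Delta>0$ for all Smith and Brown–Resnick models with $n\ge2$, if the variogram is positive between any two of the $n+1$ sites. For suitable sites in the Smith model on $\mathbb R^n$, $\Delta\to1$ as $n\to\infty$. The data are then nearly independent of $Y$, yet every sufficiently fine discretization reports that they nearly determine it (Theorem 4).

The second way is to use the data unchanged. Where this is possible with each observation coming from its own storm, the sampler converges to the conditional law given that scenario (Theorem 3). For the classical Brown–Resnick process observed at $n$ points of $(0,1]$, including $1$, the limiting forecast for a time $s>1$ diverges as $n\to\infty$ (Theorem 5).

None of this affects the results of [16] for fields that really are spectrally discrete.

### 1.2 Storms and Hitting Partitions: a Brief Review

Throughout, $(X,Y)$ is max-stable and each coordinate has distribution function $H(y)=e^{-1/y}$. It is the coordinatewise maximum of a Poisson process of points $(u,v)\in[0,\infty)^n\times[0,\infty)$, which we call *storms*. Their intensity is the exponent measure $\Lambda$. It is determined by the law of $(X,Y)$ and satisfies $\Lambda(tE)=\Lambda(E)/t$ (see [14]). Put
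$$V(x)=\Lambda(u\not\le x),\qquad U(x,y)=\Lambda(u\le x,\ v>y).$$

Almost surely, each $X_i$ is attained by exactly one storm. Grouping the indices by storm gives the *hitting partition* $\Theta$ of $[n]=\{1,\dots,n\}$.

For a nonempty $B\subset[n]$, let $\Lambda_B$ be the image of $\Lambda$ under $(u,v)\mapsto u_B$, restricted to $(0,\infty)^B$. Let $\lambda_B$ be the density of its absolutely continuous part, and let $K_B(x_B,\cdot)$ be the conditional law of a storm given $u_B=x_B$. For $x\in(0,\infty)^n$, define
$$\begin{aligned}
L_B(x)&=\lambda_B(x_B)\,K_B(x_B;\ u_j<x_j\text{ for all }j\notin B),\\
M_B(x,y)&=\lambda_B(x_B)\,K_B(x_B;\ u_j<x_j\text{ for all }j\notin B,\ v\le y).
\end{aligned}$$
Up to null sets, these functions are homogeneous of degree $-1-|B|$. We write $L_i$, $L_{ij}$ and so on.

For a single index, $\lambda_i(x_i)=x_i^{-2}$. We take $K_i(x_i,\cdot)$ to be the law of $x_i(u,v)/u_i$ under the probability measure $\Lambda(\,\cdot\cap\{u_i>1\})$. Then $L_i$ and $M_i$ are defined and homogeneous everywhere.

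By Dombry and Eyi-Minko [5, Theorems 3 and 4 of the arXiv version], for every partition $\pi$,
$$\mathbb P(X\in dx,\Theta=\pi,Y\le y)=e^{-V(x)-U(x,y)}\prod_{B\in\pi}K_B(x_B;\,u_{B^c}<x_{B^c},\,v\le y)\,\Lambda_B(dx_B).$$
The absolutely continuous parts of this measure and of $\mathbb P(X\in dx,\Theta=\pi)$ therefore have the respective densities
$$e^{-V-U}\prod_{B\in\pi}M_B\qquad\text{and}\qquad e^{-V}\prod_{B\in\pi}L_B. \tag{2}$$

Where all $L_i(x)$ are positive, put
$$f_i(x,y)=\frac{M_i(x,y)}{L_i(x)},\qquad F^\circ(y\mid x)=e^{-U(x,y)}\prod_{i=1}^nf_i(x,y). \tag{3}$$
Thus $f_i(x,\cdot)$ is the distribution function of $v$ for a storm that attains $x_i$ and stays below the other data. Likewise, $F^\circ$ is the conditional distribution function of $Y$ given that $X=x$ and that $\Theta$ consists of singletons.

We write $F(y\mid X)=\mathbb P(Y\le y\mid X)$, and similarly $F(y\mid X,\Theta)$. "Almost everywhere" refers to Lebesgue measure unless stated otherwise.

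## 2. Conditional Probability under Discretization

### 2.1 Intuition and Basic Theory

A *discretization* of $(X,Y)$ is any sequence $(X^{(m)},Y^{(m)})$ of models (1), with no zero rows, that converges in law to $(X,Y)$. The number of columns is finite but otherwise unrestricted. The coefficients may depend on the law of $(X,Y)$ in any way. Let $F_m(\cdot\mid x)$ be the conditional distribution function of $Y^{(m)}$ given $X^{(m)}=x$, as computed in [16].

**Example 1.** Take the Smith model on the line, with the standard Gaussian density as storm shape. Observe it at $-1$ and $1$, and predict it at $0$. Every storm satisfies $v=\sqrt{e\,u_1u_2}$. Hence $Y=\sqrt{eX_1X_2}$ if one storm produces both observations, and $Y<\sqrt{eX_1X_2}$ otherwise.

(i) In the continuous model, both cases have positive conditional probability. The conditional law of $Y$ has an atom at $\sqrt{eX_1X_2}$, of mass strictly between $0$ and $1$.

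(ii) Now restrict the storm centers to a grid. Almost surely, one storm produces both observations exactly when $\frac12\log(X_2/X_1)$ is a grid point. The atom has mass $0$ or $1$, however fine the grid.

The mechanism in (ii) is general. For max-linear models, the next statement is implicit in the proof of [16, Lemma 1].

**Proposition 1.** *Suppose that for all $i\ne j$ there is a Lebesgue null set $N_{ij}$ containing $u_i/u_j$ for $\Lambda$-almost every storm with $u_i,u_j>0$. Then $\Theta$ is almost surely a function of $X$. In particular, this holds in every model (1).*

*Proof.* If $i$ and $j$ share a block, then $X_i/X_j\in N_{ij}$. The expected number of pairs of distinct storms with positive values $u_i,u'_j$ and $u_i/u_j'\in N_{ij}$ is a multiple of $\iint \mathbf 1\{z/z'\in N_{ij}\}(zz')^{-2}\,dz\,dz'=0$. So the converse also holds almost surely. In (1), the sets $N_{ij}$ can be taken finite. ∎

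We measure errors with the metric
$$d(F,G)^2=6\int_0^\infty (F(y)-G(y))^2\,dH(y),$$
which metrizes weak convergence. For a positive random variable $T$ and a random element $W$, define the *risk*
$$R(T\mid W)=6\int_0^\infty \mathbb E\big(\mathbf 1\{T\le y\}-\mathbb P(T\le y\mid W)\big)^2\,dH(y).$$
Then $R(Y\mid W)$ lies in $[0,1]$. It equals $1$ when $W$ is independent of $Y$, and $0$ when $W$ determines $Y$. The quantity $1-R(Y\mid W)$ is the dependence measure of Dette et al. [4]. Set
$$\Delta=R(Y\mid X)-R(Y\mid X,\Theta)=\mathbb E\,d\big(F(\cdot\mid X,\Theta),F(\cdot\mid X)\big)^2. \tag{4}$$
Note that $\Delta=0$ if and only if $Y$ and $\Theta$ are conditionally independent given $X$.

The data $X$ may lie outside the range of a discrete model. We call a sequence $\widetilde X^{(m)}$ *matched data* if $\widetilde X^{(m)}$ has the law of $X^{(m)}$ and $\widetilde X^{(m)}\to X$ in probability. Such couplings exist by Skorokhod's theorem. The error of the sampler is then
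$$\mathcal E_m=\mathbb E\,d\big(F_m(\cdot\mid\widetilde X^{(m)}),F(\cdot\mid X)\big)^2.$$

**Theorem 1.** *Let $(X,Y)$ be any max-stable vector with standard Fréchet margins.*

*(i) For every discretization and all matched data,*
$$\mathcal E_m=R(Y\mid X)-R(Y^{(m)}\mid X^{(m)})+o(1)\qquad\text{and}\qquad\liminf_{m\to\infty}\mathcal E_m\ge\Delta.$$

*(ii) There is a discretization for which $\mathcal E_m\to\Delta$ for all matched data.*

**Remark 1.** The error has a direction. Part (i) gives
$$\limsup_{m\to\infty} R(Y^{(m)}\mid X^{(m)})\le R(Y\mid X)-\Delta,$$
an inequality in which no coupling appears. When $\Delta>0$, every discretization understates the difficulty of prediction.

The theorems are proved in Section 4.

### 2.2 Consistent Discretization: Rigidity

By Theorem 1, some discretization has $\mathcal E_m\to0$ if and only if $\Delta=0$. This is automatic when $n=1$, and under the hypothesis of Proposition 1. We now turn to the opposite case.

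*Condition P.* The vector $X$ has a Lebesgue density, and $\lambda_{[n]}>0$ almost everywhere.

This condition requires no smoothness, and it places no restriction on $Y$.

**Theorem 2.** *Let $n\ge3$ and assume Condition P. Then $\Delta=0$ if and only if there are constants $c_0,\dots,c_n\ge0$ such that*
$$(X,Y)\stackrel{d}{=}\Big(X,\ c_0Z\vee\bigvee_{i=1}^nc_iX_i\Big), \tag{5}$$
*where $Z$ is a standard Fréchet variable independent of $X$.*

**Remark 2.** Under (5), the data enter the conditional law only through one max-linear combination, a predictor of the type studied by Davis and Resnick [3]. So in the setting of Theorem 2, discretization is consistent only when no sampler is needed.

Under (5), the measure $\Lambda$ is singular on $(0,\infty)^{n+1}$. Hence $\Delta>0$ whenever $n\ge3$, Condition P holds, and $\Lambda$ has a nonzero absolutely continuous part. This covers the logistic models with parameter in $(0,1)$, and the Schlather models with nonsingular correlation matrix.

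The restriction $n\ge3$ is needed.

**Example 2.** Let $n=2$. Give $X$ the exponent measure $\frac13\Lambda'+\frac23\Lambda''$, where $\Lambda'$ is logistic with parameter $1/2$ and $\Lambda''$ corresponds to independent coordinates. Condition P holds. Attach a random value $v(u)$ to each $u$ as follows.

* If $u=(u_1,0)$, let $v(u)$ be $0$ or $u_1$ with equal probabilities. If $u=(0,u_2)$, let $v(u)=0$.
* If $u_1,u_2>0$, draw two independent children $u',u''\in[0,\infty)^2$. Draw $u'$ from $K_1(u_1,\cdot)$ given $u_2'<u_2$, and $u''$ from $K_2(u_2,\cdot)$ given $u''_1<u_1$, using the kernels of $X$. Set $v(u)=v(u')\vee v(u'')$, recursively.

Each child lies on an axis with probability at least $2/3$. The recursion is therefore subcritical and terminates. Also $v(u)\le u_1$, and $v(tu)\stackrel d=tv(u)$. The marked points $(u,v(u))$ thus define a max-stable vector, whose last coordinate we rescale to be standard.

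By construction $M_{12}=L_{12}f_1f_2$. By (2), both partitions give the same conditional law, so $\Delta=0$. But (5) fails, because $v$ is not a function of $u$ on the first axis.

### 2.3 Conditional Sampling from Unmodified Data

One can also run the sampler of [16] at the observed value itself. The limit then does not depend on the discretization.

**Theorem 3.** *Fix any discretization of $(X,Y)$. For almost every $x$ with $\prod_iL_i(x)>0$, the point $x$ is in the range of the $m$-th model for all large $m$, and $F_m(\cdot\mid x)$ converges weakly to $F^\circ(\cdot\mid x)$.*

**Remark 3.** Theorems 1 and 3 concern exact conditioning in the models (1). We make no claim about other procedures, such as conditioning on a small box around the data, or using factors that are not Fréchet.

## 3. Examples

### 3.1 The Smith and Brown–Resnick Models

Let $t_1,\dots,t_n,s$ be points of a Euclidean space. Consider the storms
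$$u_i=\zeta e^{\langle z,t_i\rangle-|t_i|^2/2},\qquad v=\zeta e^{\langle z,s\rangle-|s|^2/2}, \tag{6}$$
where the $\zeta$ form a Poisson process of intensity $\zeta^{-2}d\zeta$ and the $z$ are independent standard Gaussian marks. This is the Smith model [15] with identity covariance. Other covariances reduce to it by a linear change of coordinates.

The law of a Brown–Resnick field depends only on the variogram of its Gaussian field $W$ [10]. Hence (6) also covers every Brown–Resnick field at $n+1$ sites: choose points whose squared distances are the variances of the increments of $W$. We call the model *non-degenerate* if $t_1,\dots,t_n$ are affinely independent.

**Theorem 4.** *Consider (6) with $n\ge2$ and distinct points $t_1,\dots,t_n,s$.*

*(i) We have $\Delta>0$.*

*(ii) If the model is non-degenerate, then $\prod_iL_i>0$ everywhere, and $F^\circ(\cdot\mid x)\ne F(\cdot\mid x)$ for almost every $x$.*

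*(iii) Let $s=0$ and $t_i=\sqrt{6\log n}\,e_i$, where $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. Then, as $n\to\infty$,*
$$R(Y\mid X)\to1,\qquad R(Y\mid X,\Theta)\to0,\qquad \Delta\to1.$$

Part (i) applies at every unobserved site in the planar example of [16, Section 3.2], although it gives no numerical value for $\Delta$ there. Part (iii) shows that the trivial bound $\Delta\le1$ cannot be improved over the Smith family when the dimension is unrestricted.

### 3.2 Forecasting the Brown–Resnick Process

With unmodified data, a severe failure already occurs in dimension one. Consider the process of Brown and Resnick [2], whose storms are $\zeta e^{W(t)-t/2}$, $t\ge0$, with independent standard Brownian motions $W$. For each $n$, observe it at arbitrary times $0<t_1<\dots<t_n=1$. Let $Y$ be its value at a fixed time $s>1$.

**Theorem 5.** *In this setting, fix $\tau\in(0,1)$ and let $Q_n(\tau)$ be the $\tau$-quantile of $F^\circ(\cdot\mid X)$. Then, almost surely,*
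$$\frac{\log Q_n(\tau)}{\sqrt{2(s-1)\log n}}\longrightarrow1 .$$

The target $Y$ does not depend on $n$. So if one first refines the discretization and then adds observations, the coverage probability of an equal-tailed prediction interval of any fixed level tends to zero.

## 4. Proofs of Theorems 1–5

We first prove Theorem 1. We then derive from $\Delta=0$ a factorization identity, which is the basis of Theorems 2 and 4(i).

Convergence in law of max-stable vectors implies vague convergence of their exponent measures on $[0,\infty]^{n+1}\setminus\{0\}$. This in turn implies convergence in law of the Poisson processes [14, Chapters 3 and 5]. The maxima and the hitting partition are continuous at every configuration whose maxima are positive, finite and uniquely attained, as used in [7, Theorem 1]. Thus, for any discretization,
$$(X^{(m)},Y^{(m)},\Theta^{(m)})\Longrightarrow(X,Y,\Theta). \tag{7}$$

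**Proof of Theorem 1.** (i) Fix $y>0$. For continuous $h$ with values in $[0,1]$,
$$\mathbb E\big[F_m(y\mid\widetilde X^{(m)})h(X)\big]=\mathbb E\big[\mathbf 1\{Y^{(m)}\le y\}h(X^{(m)})\big]+o(1)\longrightarrow\mathbb E\big[F(y\mid X)h(X)\big].$$
Since $0\le F_m\le1$, approximation in $L^1$ of the law of $X$ extends the convergence of the left side to $h=F(y\mid\cdot)$. Hence
$$\mathbb E\big(F_m(y\mid\widetilde X^{(m)})-F(y\mid X)\big)^2=\mathbb EF_m(y\mid X^{(m)})^2-\mathbb EF(y\mid X)^2+o(1). \tag{8}$$
The integrand of $R(T\mid W)$ equals $\mathbb P(T\le y)-\mathbb E\,\mathbb P(T\le y\mid W)^2$. Integrating (8) therefore proves the first assertion.

Now let $h(x,\pi)$ be bounded and continuous. By Proposition 1, $h_m=h(X^{(m)},\Theta^{(m)})$ is a function of $X^{(m)}$. The inequality $a^2\ge2ab-b^2$ gives
$$\mathbb EF_m(y\mid X^{(m)})^2\ge2\,\mathbb E\big[\mathbf 1\{Y^{(m)}\le y\}h_m\big]-\mathbb Eh_m^2 .$$
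Pass to the limit using (7), and then let $h(X,\Theta)$ approximate $F(y\mid X,\Theta)$ in $L^2$. We obtain
$$\liminf_m\mathbb EF_m(y\mid X^{(m)})^2\ge\mathbb EF(y\mid X,\Theta)^2 .$$
With (8) and Fatou's lemma, this gives $\liminf\mathcal E_m\ge\Delta$.

(ii) Put $\delta=1/m$. Give each storm an independent mark $\omega$, uniform on $[0,\delta)$, and round all its coordinates by
$$\rho_\omega(z)=\exp\big(\omega+\delta\lfloor(\log z-\omega)/\delta\rfloor\big),\qquad\rho_\omega(0)=0.$$
We have $\rho_\omega(tz)=t\rho_{\omega-\log t}(z)$, and $\rho_\omega$ has period $\delta$ in $\omega$. So the rounded storms form a Poisson process whose intensity is again homogeneous.

The ratios of nonzero rounded coordinates lie in $e^{\delta\mathbb Z}$, so this intensity is carried by countably many rays. Keep finitely many rays, enough that the maximum is unchanged with probability at least $1-1/m$. The resulting vector $(X^{(m)},Y^{(m)})$ has the form (1) and converges in probability to $(X,Y)$.

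Let $\omega(i)$ be the mark of the storm attaining $X_i$, and put $X_i'=\rho_{\omega(i)}(X_i)$. With probability tending to one, the largest storm at each site exceeds all the others by a factor greater than $e^\delta$. Hence $\mathbb P(X^{(m)}\ne X')\to0$.

Given $(X,\Theta)$, the vector $X'$ is independent of $Y$. Therefore
$$\mathbb E\big(\mathbf 1\{Y\le y\}-F_m(y\mid X')\big)^2\ge\mathbb E\big(\mathbf 1\{Y\le y\}-F(y\mid X,\Theta)\big)^2.$$
Replacing $(X',Y)$ by $(X^{(m)},Y^{(m)})$ changes the left side by $o(1)$. Thus $\liminf R(Y^{(m)}\mid X^{(m)})\ge R(Y\mid X,\Theta)$, and part (i) yields $\mathcal E_m\to\Delta$. ∎

For $y>0$, let $G_y=\{x:M_i(x,y)>0\text{ for all }i\}$.

**Lemma 1.** *Suppose that $\Delta=0$, and fix $y>0$. Then $F(y\mid x)=F^\circ(y\mid x)$ almost everywhere on $\{\prod_iL_i>0\}$. Moreover, for every $B$,*
$$M_B=L_B\prod_{i\in B}f_i\qquad\text{almost everywhere on }G_y. \tag{9}$$

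*Proof.* Conditional independence means that
$$\mathbb P(X\in dx,\Theta=\pi,Y\le y)=F(y\mid x)\,\mathbb P(X\in dx,\Theta=\pi).$$
By (2), $e^{-U}\prod_{B\in\pi}M_B=F\prod_{B\in\pi}L_B$ almost everywhere. The partition into singletons gives the first assertion. For (9), take the partition consisting of $B$ and singletons, and cancel the positive factors $M_i$, $i\notin B$. ∎

**Lemma 2.** *For $k\notin B$ and fixed $y$, the partial derivatives of $L_B$ and $M_B$ in $x_k$ exist almost everywhere. They equal $L_{B\cup\{k\}}$ and $M_{B\cup\{k\}}$, respectively.*

The proof is in the Appendix. We also use the following fact: if two functions agree on a measurable set and have partial derivatives $\partial_k$ almost everywhere on it, then these derivatives agree almost everywhere on it. Indeed, almost every point of a measurable subset of a line is an accumulation point of that subset.

**Proof of Theorem 2.** Suppose that (5) holds, and write $g(u)=\bigvee_{i\ge1}c_iu_i$. By uniqueness of the exponent measure, $v=g(u)$ for all storms with $u\ne0$. The storms with $u=0$ are independent of $(X,\Theta)$. Hence $\Delta=0$.

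Conversely, suppose that $\Delta=0$. If $L_B$ vanished on a set of positive measure, then by Lemma 2 so would $L_{B\cup\{k\}}$, and eventually $L_{[n]}=\lambda_{[n]}$. So every $L_B$ is positive almost everywhere. By homogeneity and monotonicity, each $L_i$ is positive everywhere.

*Step 1. For each $y$, all $f_i$ equal $1$ almost everywhere on $G_y$.*

By Lemma 2 and (9), for $i\ne k$,
$$\partial_kf_i=\frac{M_{ik}}{L_i}-\frac{M_iL_{ik}}{L_i^2}=-(1-f_k)f_i\frac{L_{ik}}{L_i}\qquad\text{a.e. on }G_y. \tag{10}$$
On the set where $f_i=1$, the left side vanishes almost everywhere, so $f_k=1$ there too. It thus suffices to show that the set
$$S=\{x\in G_y: f_i<1\text{ for all }i\}$$
is null.

Let $i,j,k$ be distinct. Differentiate $M_{ij}=L_{ij}f_if_j$ in $x_k$, using (10), and compare with $M_{ijk}=L_{ijk}f_if_jf_k$. After cancelling $f_if_j(1-f_k)$, we get
$$L_{ijk}=L_{ij}\Big(\frac{L_{ik}}{L_i}+\frac{L_{jk}}{L_j}\Big)\qquad\text{a.e. on }S. \tag{11}$$

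Put $\gamma_{ij}=L_{ij}/(L_iL_j)>0$. By the quotient rule, (11) says that
$$\partial_k\gamma_{ij}=0\quad\text{a.e. on }S,\qquad k\notin\{i,j\}. \tag{12}$$
It also says that $L_{ijk}/(L_iL_jL_k)=\gamma_{ij}(\gamma_{ik}+\gamma_{jk})$. The left side is symmetric in the three indices. Exchanging $j$ and $k$ gives $\gamma_{ij}\gamma_{jk}=\gamma_{ik}\gamma_{jk}$. Hence
$$\gamma_{12}=\gamma_{13}=\gamma_{23}\quad\text{a.e. on }S. \tag{13}$$

Write $\gamma=\gamma_{12}$. By (12) and (13), for *every* $k\in[n]$ the function $\gamma$ agrees on $S$ with a function whose $k$-th partial derivative vanishes there, up to null sets. On the other hand, $\gamma$ is homogeneous of degree $1$. We show that these facts are incompatible if $S$ has positive measure.

Pass to the coordinates $\xi_i=\log x_i$. Replace $S$ by a bounded subset of positive measure on which (12) and (13) hold everywhere. Translation is continuous in $L^1$, so the measure of $\{\xi\in S:\xi+w\notin S\}$ tends to zero as $w\to0$. It follows that, for every $k$,
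$$\frac{\gamma(\xi+\varepsilon e_k)-\gamma(\xi)}{\varepsilon}\longrightarrow0\quad\text{in measure on }S,\text{ as }\varepsilon\to0.$$
For the same reason, this remains true with $\xi$ replaced by $\xi+\varepsilon(e_1+\dots+e_{k-1})$. Summing over $k$ gives
$$\frac{\gamma(\xi+\varepsilon(1,\dots,1))-\gamma(\xi)}{\varepsilon}\longrightarrow0\quad\text{in measure on }S.$$
By homogeneity, this quotient equals $\gamma(\xi)(e^\varepsilon-1)/\varepsilon$ almost everywhere, which tends to $\gamma(\xi)>0$. This contradiction completes Step 1.

*Step 2. Identification of $Y$.*

By Step 1, for almost every $x$, the product $\prod_if_i(x,y)$ is $0$ or $1$ for all rational $y>0$. Let $\alpha_i(x)\le\beta_i(x)\le\infty$ be the endpoints of the support of the law $f_i(x,\cdot)$. The maximum of independent variables with these laws is constant, so
$$\max_i\alpha_i(x)=\max_i\beta_i(x)\quad\text{for almost every }x. \tag{14}$$

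Fix $x_i$ and let the other coordinates decrease to zero. The conditioning events shrink, so the intervals $[\alpha_i(x),\beta_i(x)]$ shrink. The lower endpoints increase to a limit, which by homogeneity has the form $c_ix_i$. Thus
$$\alpha_i(x)\le c_ix_i\le\beta_i(x)\quad\text{for all }x.$$
Both sides of (14) therefore equal $g(x)=\bigvee_ic_ix_i$. In particular, the $c_i$ are finite. By Lemma 1,
$$F(y\mid x)=\mathbf 1\{g(x)\le y\}\,e^{-U(x,y)}\quad\text{for almost every }x.$$

The bound $\beta_i\le g$ extends to every $x$, because $g$ is continuous and $\beta_i$ is homogeneous and nondecreasing in each $x_j$, $j\ne i$. Take $x_i=1$ and let rational $x_j$ decrease to $u_j$. We obtain $v\le g(u)$ almost surely under $K_i(1,\cdot)$. So $v\le g(u)$ for $\Lambda$-almost every storm with $u\ne0$.

Consequently, if $g(x)\le y$, then $U(x,y)=\Lambda(u=0,\,v>y)=c_0/y$ for a constant $c_0$. Since $X$ has a density, this proves (5). ∎

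**Proof of Theorem 3.** Exclude the points $x$ at which some ratio $x_j/x_i$, $j\neq i$, equals a ratio $a_{j,l}/a_{i,l}$ in one of the models. Exclude also those at which $x_j/x_i$ is an atom of the law of $u_j$ under $K_i(1,\cdot)$. These points form a null set. Fix any other $x$ with $\prod_iL_i(x)>0$.

In the $m$-th model, put
$$\widehat z_l=\min_i x_i/a_{i,l},\qquad J_i=\{l:\ a_{i,l}>0,\ a_{j,l}/a_{i,l}<x_j/x_i\text{ for all }j\ne i\}.$$
Each nonzero column of $(a_{i,l})$ belongs to exactly one $J_i$. If all the $J_i$ are nonempty, then $x$ is in the range of the model.

In that case, Algorithm II of [16] acts as follows. Independently for each $i$, it selects $l\in J_i$ with probability proportional to $\widehat z_lH'(\widehat z_l)/H(\widehat z_l)=a_{i,l}/x_i$, and sets $Z_l=\widehat z_l$. It draws every other $Z_l$ conditionally on $Z_l<\widehat z_l$.

If $b_l\widehat z_l\le y$, then $\mathbb P(b_lZ_l\le y\mid Z_l<\widehat z_l)=1$. This factor may therefore be inserted for the selected columns too. We obtain
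$$F_m(y\mid x)=\frac{\mathbb P(X^{(m)}\le x,\,Y^{(m)}\le y)}{\mathbb P(X^{(m)}\le x)}\ \prod_{i=1}^n\frac{\sum_{l\in J_i}a_{i,l}\mathbf 1\{b_l/a_{i,l}\le y/x_i\}}{\sum_{l\in J_i}a_{i,l}}. \tag{15}$$
The first factor tends to $e^{-U(x,y)}$.

Restrict the exponent measure of the $m$-th model to $\{u_i>1\}$, and take its image under $(u,v)\mapsto(u,v)/u_i$. This gives mass $a_{i,l}$ to the point $(a_{1,l},\dots,a_{n,l},b_l)/a_{i,l}$. By vague convergence, these measures converge weakly to $K_i(1,\cdot)$.

By our choice of $x$, the $i$-th denominator in the product in (15) tends to $x_i^2L_i(x)>0$. In particular, $J_i$ is eventually nonempty. The $i$-th numerator tends to $x_i^2M_i(x,y)$, for all but countably many $y$. The limit of (15) is therefore (3). ∎

**Proof of Theorem 4(i) and (ii).** The model depends only on the distances between the points. We may thus assume that the affine span of $t_1,\dots,t_n$ is a coordinate subspace $\mathbb R^r$, with $r\ge1$. Let $s'$ be the projection of $s$ on it, and put $\sigma=|s-s'|$. A storm then has the form
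$$\log u_i=\psi(t_i)-|t_i|^2/2,\qquad\log v=\psi(s')+\sigma N-|s|^2/2.$$
Here $\psi$ is an affine function on $\mathbb R^r$, whose intensity has a positive density, and $N$ is an independent standard normal mark.

Put $\ell_i=\log x_i+|t_i|^2/2$, and let
$$P_i=\{\psi:\ \psi(t_i)=\ell_i,\ \psi(t_j)<\ell_j\text{ for }j\ne i\}.$$
For $x$ near $(1,\dots,1)$, the set $P_i$ contains the function with gradient $t_i$. So $L_i(x)>0$. Moreover, $f_i(x,\cdot)$ is the distribution function of $\exp(\psi_i(s')+\sigma N_i-|s|^2/2)$, where $\psi_i$ has a density on $P_i$ and $N_i$ is an independent standard normal variable.

The closure of $P_i$ is a polyhedron containing no line, so it has a vertex $\psi_D$. This is an affine function that equals $\ell_j$ at $t_j$ for $j$ in some set $D\ni i$, and is smaller than $\ell_j$ at the other sites. The sites in $D$ affinely span $\mathbb R^r$.

For almost every $x$, no $r+2$ of the points $(t_j,\ell_j)$ lie on the graph of an affine function. Then $|D|=r+1\ge2$, the values $u_D$ determine $\psi$, and $L_D(x)=\lambda_D(x_D)>0$. Also, $M_D/L_D$ is the distribution function of $\exp(\psi_D(s')+\sigma N-|s|^2/2)$.

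We claim that for each such $x$, there are a rational $y$ and a set $D$ as above with
$$x\in G_y\qquad\text{and}\qquad M_D\ne L_D\prod_{i\in D}f_i. \tag{16}$$

Suppose first that $\sigma=0$. Since $s\ne t_i$, every $f_i(x,\cdot)$ is continuous. Choose a rational $y$ with $0<\prod_if_i<1$, then an index $i$ with $f_i<1$, and then $D\ni i$. The ratio $M_D/L_D$ is $0$ or $1$, whereas $\prod_{j\in D}f_j$ lies strictly between. This gives (16).

Suppose next that $\sigma>0$. Then $x\in G_y$ for all $y$. Fix any $D$ as above and put $\eta_i=\psi_i(s')-\psi_D(s')$ for $i\in D$. This variable is identically zero if $s'=t_i$, and has no atoms otherwise. If (16) failed for all rational $y$, then, with all variables independent,
$$\max_{i\in D}(\eta_i+\sigma N_i)\stackrel d=\sigma N. \tag{17}$$

As $w\to\infty$, the ratio $\mathbb P(\eta_i+\sigma N_i>w)/\mathbb P(\sigma N>w)$ tends to infinity if $\mathbb P(\eta_i>0)>0$. Otherwise it tends to $\mathbb P(\eta_i=0)$. Thus (17) forces all $\eta_i\le0$ and, by the union bound, $\sum_i\mathbb P(\eta_i=0)\ge1$. So some $\eta_i$ is identically zero. Dividing the distribution functions in (17) by that of $\sigma N$, we find that the remaining terms have distribution functions identically equal to $1$. This is impossible since $|D|\ge2$, and (16) follows.

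There are countably many pairs $(y,D)$. Hence (16) contradicts (9) on a set of positive measure, and (i) is proved.

In the non-degenerate case, all $P_i$ are nonempty for every $x$. The argument then gives (16) for every $x$, with $D=[n]$. In this case $X$ has a density, and the $L_B$ and $M_B$ have versions that are homogeneous everywhere. By (2),
$$F=e^{-U}\,\frac{\sum_\pi\prod_{B\in\pi}M_B}{\sum_\pi\prod_{B\in\pi}L_B}.$$
Therefore $F(ty\mid tx)-F^\circ(ty\mid tx)$ is a positive multiple of
$$\sum_\pi t^{-|\pi|}\Big(\prod_{B\in\pi}M_B(x,y)-\prod_{i=1}^nf_i(x,y)\prod_{B\in\pi}L_B(x)\Big).$$
This is a polynomial in $1/t$. For $y$ as in (16), its linear coefficient is nonzero. So each ray contains only finitely many points where the two conditional laws agree, which proves (ii). ∎

**Proof of Theorem 4(iii).** Put $\sigma^2=6\log n$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\overline\Phi=1-\Phi$. Order the Poisson points as $\zeta_1>\zeta_2>\cdots$, and write $\boldsymbol\zeta$ for this sequence. Then
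$$Y=\zeta_1,\qquad X_i=\bigvee_{k\ge1}\zeta_k\xi_{k,i},$$
where the $\xi_{k,i}$ are independent copies of $\xi=e^{\sigma N-\sigma^2/2}$. Given $\boldsymbol\zeta$, the $X_i$ are independent, with a common random density $p$.

*The data are asymptotically independent of $Y$.* Put $a=\sqrt2\,\sigma$ and $\theta=2\Phi(a/2)$. The pair $(X_1,X_2)$ has the Hüsler–Reiss law [9]:
$$-\log\mathbb P(X_1\le x,X_2\le x')=\frac1x\Phi\Big(\frac a2+\frac1a\log\frac{x'}x\Big)+\frac1{x'}\Phi\Big(\frac a2+\frac1a\log\frac x{x'}\Big).$$
Its density is continuous, and on the diagonal it equals
$$p_2(x)=e^{-\theta/x}\Big(\frac{\theta^2}{4x^4}+\frac{\varphi(a/2)}{ax^3}\Big).$$

We have $\mathbb Ep=H'$. Applying Fatou's lemma to $\big(\varepsilon^{-1}\int_x^{x+\varepsilon}p\big)^2$ gives $\mathbb Ep(x)^2\le p_2(x)$ for almost every $x$.

Let $\mathsf h^2=\int(\sqrt p-\sqrt{H'})^2$. Bound the integrand by $(p-H')^2/H'$ on $(0,n^2)$, and by $p+H'$ elsewhere. This gives
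$$\mathbb E\mathsf h^2\le\int_0^{n^2}\frac{p_2}{H'}-1+\frac3{n^2}\le\frac{(2-\theta)^2}{4(\theta-1)}+\frac{\varphi(a/2)}a\int_0^{n^2}e^{-(\theta-1)/x}\frac{dx}x+\frac3{n^2}.$$
Both $2-\theta$ and $\varphi(a/2)$ are at most $e^{-\sigma^2/4}=n^{-3/2}$. Hence $\mathbb E\mathsf h^2=O(n^{-3/2}\log n)$.

The total variation distance between the $n$-fold products of $p$ and of $H'$ is at most $\sqrt n\,\mathsf h$. So the law of $(X,Y)$ is within $o(1)$, in total variation, of that of $n+1$ independent Fréchet variables. The integrand of $R$ is an infimum of expected losses bounded by $1$. Thus $R(Y\mid X)\to1$.

*The partition asymptotically determines $Y$.* Let $q_k$ be the conditional probability, given $\boldsymbol\zeta$, that storm $k$ attains $X_1$. Exchanging $\xi_{1,1}$ and $\xi_{k,1}$ shows that $q_k\le q_1$.

Put $q=\overline\Phi(\sigma/2)=n^{-3/4+o(1)}$. Let $\mu$ be the conditional law of $X^*=\bigvee_{k\ge2}\zeta_k\xi_{k,1}$ given $\boldsymbol\zeta$. Then
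$$\frac{q_1}q=\int r_\sigma(\zeta_1/x)\,\mu(dx),\qquad r_\sigma(w)=\frac{\overline\Phi(\sigma/2-\sigma^{-1}\log w)}{\overline\Phi(\sigma/2)}. \tag{18}$$
By Mills' ratio, $r_\sigma(w)\to\sqrt w$. Also $r_\sigma(w)\le1\vee w$, because $\overline\Phi$ is log-concave and its hazard rate at $\sigma/2$ is at most $\sigma/2+2/\sigma\le\sigma$.

Given $\zeta_1$, the other points form a Poisson process on $(0,\zeta_1)$. Since $\mathbb E\xi=1$,
$$\mathbb P(X^*\le x\mid\zeta_1=z)=\exp\big(-\mathbb E(\xi/x-1/z)^+\big)\le e^{1/z-1/x}.$$
Thus $\mathbb E[(X^*)^{-2}\mid\zeta_1]\le2e^{1/\zeta_1}$. It follows that $\int r_\sigma(\zeta_1/x)^2\,(\mu+H)(dx)$ is bounded in probability. In particular, $q_1\to0$ in probability.

The total variation distance between $\mu$ and $H$ is at most $q_1+\mathsf h$, which tends to zero in probability. By the Cauchy–Schwarz inequality, we may therefore replace $\mu$ by $H$ in (18). Dominated convergence gives
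$$q_1/q\longrightarrow\int\sqrt{\zeta_1/x}\,dH(x)=\Gamma(3/2)\sqrt Y\quad\text{in probability}.$$

Let $B_n$ be the size of the largest block of $\Theta$. Given $\boldsymbol\zeta$, the sites choose their storms independently, with probabilities $q_k$. Storm $1$ receives a $\mathrm{Bin}(n,q_1)$ number of sites. The size of the block containing any given site is stochastically at most $1+\mathrm{Bin}(n,q_1)$.

With probability tending to one, $nq_1\ge n^{1/5}$. Chernoff's inequality and a union bound over the $n$ sites then give $B_n/(nq_1)\to1$ in probability. Hence
$$\widehat Y=\Big(\frac{B_n}{\Gamma(3/2)\,nq}\Big)^2$$
is a function of $\Theta$ with $\widehat Y/Y\to1$ in probability. Using $\mathbf 1\{\widehat Y\le y\}$ as a forecast shows that $R(Y\mid X,\Theta)\to0$. ∎

**Proof of Theorem 5.** The process has continuous positive paths. It suffices to prove the limit uniformly over data with $|\log x_i|\le C$, for each fixed $C$.

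Under $K_i(x_i,\cdot)$, the logarithm of the storm after time $t_i$ is a Brownian motion with drift $-1/2$, started at $\log x_i$. It is independent of the values at earlier sites. By (3), $F^\circ(\cdot\mid x)$ is therefore the law of
$$Y^-\vee\bigvee_{i=1}^n\exp\big(S_i+\sqrt{s-1}\,N_i-(s-1)/2\big), \tag{19}$$
with all variables independent. Here the $N_i$ are standard normal. The variable $S_i$ is the value at time $1$ of that motion, conditioned to lie below $\log x_j$ at each $t_j$, $j>i$. Finally, $Y^-$ has distribution function $e^{-U(x,y)}\ge H(y)$, so it is tight uniformly in $x$ and $n$.

Clearly $S_i\le C$. We claim that
$$\mathbb P(S_i\ge-C-3)\ge1/2. \tag{20}$$
This is trivial for $i=n$. For $i<n$, compare with a second motion of drift $-1/2$, started at $-C-1$ at time $t_i$ and conditioned to lie below $-C$ at $t_{i+1},\dots,t_n$.

Let $p$ and $p'$ be the joint densities of the two conditioned motions at these times. Gaussian transition densities are totally positive of order two. The first motion has the higher starting point and the higher barriers. Hence
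$$p(w\vee w')\,p'(w\wedge w')\ge p(w)\,p'(w')\quad\text{for all }w,w'.$$
By the Holley–Preston inequality [13], this condition implies that $p$ stochastically dominates $p'$.

The conditioning event for the second motion has probability at least $\mathbb P(\max_{[0,1]}W<1)>1/2$. Without conditioning, that motion ends below $-C-3$ with probability at most $\overline\Phi(3/2)<1/4$. This proves (20).

By (20), with probability tending to one, at least $n/3$ of the $S_i$ lie in $[-C-3,C]$. The maximum of $k$ independent standard normal variables is $(1+o_{\mathbb P}(1))\sqrt{2\log k}$. So the logarithm of (19), divided by $\sqrt{2(s-1)\log n}$, tends to $1$ in probability, uniformly in $x$. The assertion about quantiles follows. ∎

## Appendix. Differentiation of the block densities

**Proof of Lemma 2.** The function $L_B$ is nondecreasing in $x_k$, so its derivative exists almost everywhere.

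Put $B'=B\cup\{k\}$, and fix $x_j$ for $j\notin B'$. Restrict $\Lambda$ to the set where $u_j<x_j$ for all $j\notin B'$. Let $\nu$ be the image of this measure under $u_{B'}$, restricted to $(0,\infty)^{B'}$. By definition, the absolutely continuous part of $\nu$ has density $L_{B'}$.

We can also write $\nu(dx_B,dx_k)=\Lambda_B(dx_B)\,\kappa(x_B,dx_k)$, where
$$\kappa(x_B,\cdot)=K_B(x_B;\ u_k\in\cdot\,,\ u_j<x_j\text{ for }j\notin B')\quad\text{on }(0,\infty).$$
The singular part of $\Lambda_B$ contributes a singular measure to $\nu$. So do the singular parts of the measures $\kappa(x_B,\cdot)$. Indeed, they are carried by the measurable set where $x_k\mapsto\kappa(x_B,(0,x_k))$ has no finite derivative, and this set is null by Fubini's theorem.

The remaining part has density $\lambda_B(x_B)\,\partial_k\kappa(x_B,(0,x_k))=\partial_kL_B(x)$. Hence $\partial_kL_B=L_{B'}$ almost everywhere. Adding the restriction $v\le y$ throughout gives the statement for $M_B$. ∎

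## References

[1] J. Backhoff, D. Bartl, M. Beiglböck and J. Wiesel. Estimating processes in adapted Wasserstein distance. *Ann. Appl. Probab.*, 32:529–550, 2022.

[2] B. M. Brown and S. I. Resnick. Extreme values of independent stochastic processes. *J. Appl. Probab.*, 14:732–739, 1977.

[3] R. A. Davis and S. I. Resnick. Basic properties and prediction of max-ARMA processes. *Adv. in Appl. Probab.*, 21:781–803, 1989.

[4] H. Dette, K. F. Siburg and P. A. Stoimenov. A copula-based non-parametric measure of regression dependence. *Scand. J. Stat.*, 40:21–41, 2013.

[5] C. Dombry and F. Eyi-Minko. Regular conditional distributions of continuous max-infinitely divisible random fields. *Electron. J. Probab.*, 18, 2013. arXiv:1109.6492.

[6] C. Dombry, F. Eyi-Minko and M. Ribatet. Conditional simulation of max-stable processes. *Biometrika*, 100:111–124, 2013.

[7] C. Dombry, M. Ribatet and S. Stoev. Probabilities of concurrent extremes. *J. Amer. Statist. Assoc.*, 113:1565–1582, 2018. arXiv:1503.05748 (numbering as in this version).

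[8] E. M. Goggin. Convergence in distribution of conditional expectations. *Ann. Probab.*, 22:1097–1114, 1994.

[9] J. Hüsler and R.-D. Reiss. Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.*, 7:283–286, 1989.

[10] Z. Kabluchko, M. Schlather and L. de Haan. Stationary max-stable fields associated to negative definite functions. *Ann. Probab.*, 37:2042–2065, 2009.

[11] M. Oesting and M. Schlather. Conditional sampling for max-stable processes with a mixed moving maxima representation. *Extremes*, 17:157–192, 2014. arXiv:1202.5023.

[12] I. Papastathopoulos and K. Strokorb. Conditional independence among max-stable laws. *Statist. Probab. Lett.*, 108:9–15, 2016. (An earlier rigidity theorem in the spirit of Theorem 2, for conditional independence between coordinates.)

[13] C. J. Preston. A generalization of the FKG inequalities. *Comm. Math. Phys.*, 36:233–241, 1974.

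[14] S. I. Resnick. *Extreme Values, Regular Variation, and Point Processes*. Springer, New York, 1987.

[15] R. L. Smith. Max-stable processes and spatial extremes. Unpublished manuscript, 1990.

[16] Y. Wang and S. A. Stoev. Conditional sampling for spectrally discrete max-stable random fields. *Adv. in Appl. Probab.*, 43:461–483, 2011. arXiv:1005.0312.
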